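# Quantile-Optimal Treatment Regimes under a Risk Constraint: Triage and Sharp Long-Horizon Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower quantiles are used as treatment criteria in order to protect poor responders. Lei and Qu (2026) maximize a $\tau$th quantile of cumulative efficacy subject to a bound on expected cumulative risk. We ask what the optimal regime does to individual patients when the number of stages $T$ is large, and answer the question for mixing Markov models with general covariates. When the risk tolerance is tight, every nearly optimal regime performs triage: a fraction $\tau$ of patients receives essentially only minimum-risk care, and the others use the remaining risk allowance. We then determine the optimal quantile to second order. If the benefit-risk frontier bends below the operating point and is smooth there, the usual Gaussian term is absent, and the optimum is $Ty_*-c\log T+o(\log T)$. The constant $c$ is explicit. It combines the curvature of the frontier with an integral of large-deviation reserves along it. On an initial linear segment of the frontier the correction is positive and of order $\sqrt T$, and at a kink it is negative and of order $\sqrt T$. We find both constants and construct regimes attaining all three expansions.

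## 1. Introduction

### 1.1. Motivation

A dynamic treatment regime (DTR) with a good mean outcome may serve some patients badly, and an effective regime may be too toxic. Quantile criteria address the first concern, and risk constraints address the second. The constraint-based method RQDTR-C of Lei and Qu (2026) combines the two. Their theory shows how to estimate the resulting oracle with two stages. It does not describe how that oracle distributes treatment among patients.

The two ingredients interact. A quantile ignores how far a patient falls below it, and a population-level constraint lets risk saved on one patient be spent on another. A regime can therefore raise its $\tau$th quantile by withholding effective treatment from a fraction $\tau$ of the population.

Chronic care involves many decisions, so we study this interaction over long horizons. Must an optimal regime give up on some patients? Does it first wait to see who responds? What quantile does it reach?

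### 1.2. Literature Review

Quantile-optimal regimes were developed by Linn, Laber and Stefanski (2017) and Wang et al. (2018). Li, Zhong and Brandeau (2022) and Hau et al. (2023) study dynamic programs for quantiles. Expected-risk constraints with a mean objective are treated by Altman (1999) and Liu et al. (2024). These works do not give long-horizon expansions of a constrained quantile.

Sacrificing the outcomes that a quantile ignores is a known effect in finance (Föllmer and Leukert, 1999; Basak and Shapiro, 2001). For finite Markov decision processes, Chatterjee, Křetínská and Křetínský (2017) characterize which expectation and probability requirements on infinite-horizon averages can be met together. Our leading term is of this kind.

The closest second-order results concern Gaussian channels with an expected power constraint, where good codes spend no power on a fixed fraction of messages. Yang et al. (2015) find a correction of order $-\sqrt{T\log T}$ without feedback. With feedback, Truong, Fong and Tan (2017) bound the correction between a negative iterated logarithm and a multiple of $\sqrt{T\log T}$. A Gaussian selection term like the one in our Theorem 3(i) appears in the compression problem of Kostina, Polyanskiy and Verdú (2015).

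Our regime repeatedly recomputes the efficacy rate that a patient needs, an idea from online resource allocation. There, continuous types cause logarithmic losses (Lueker, 1998; Jasin, 2014; Bray, 2019), whereas finitely many types allow bounded regret (Arlotto and Gurvich, 2019). That mechanism produces one part of our constant. The other part has a different source and is present even without covariates.

### 1.3. Contribution

First, we prove that triage is necessary for near-optimality and bound the stage by which it occurs. Second, and mainly, we identify the logarithmic correction with its exact constant, for treatment-dependent Markov covariates and over all history-dependent regimes. Third, we obtain the exact $\sqrt T$ corrections in the two other geometric situations. To our knowledge these are the first sharp second-order results for a quantile objective under an expected-cost constraint in a controlled Markov model.

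Section 2 sets up the problem and constructs a regime. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1. Notation and Setup

At stage $t=1,\dots,T$, a patient has covariates $X_t$ in a standard Borel space and receives $A_t\in\{1,\dots,K\}$. The patient then experiences efficacy $Y_t\in[0,1]$ and risk $Z_t\in[0,1]$. The risk may be a single attribute or a weighted score. A regime chooses $A_t$ as a measurable function of the history and of an independent uniform variable drawn at baseline. The law of $X_1$ is arbitrary.

Write $S_n=\sum_{t\le n}Y_t$ and $R_n=\sum_{t\le n}Z_t$. For $\tau\in(0,1)$, the quantile convention of Lei and Qu is equivalent to
$$Q_\tau(S_T)=\max\{q:\mathbb P(S_T\ge q)\ge1-\tau\}.$$
A regime is *feasible* if $\mathbb ER_T\le\beta T$. The oracle value $Q_T^*$ is the supremum of $Q_\tau(S_T)$ over feasible regimes.

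**Assumption 1** (Markov dynamics). Under every regime, the conditional law of $(Y_t,Z_t,X_{t+1})$ given the past is a fixed kernel $P(\cdot\mid X_t,A_t)$.

**Assumption 2** (Mixing). There are a probability measure $\nu$ and $\kappa\in(0,1)$ such that the law $P_{x,a}$ of the next covariate satisfies $\kappa\nu\le P_{x,a}\le\nu/\kappa$ for all $x,a$.

### 2.2. The Benefit-Risk Frontier

A *stationary rule* draws $A_t$ from a fixed distribution depending on $X_t$. It has a long-run efficacy rate $y$ and risk rate $z$. These pairs form a compact convex set $\mathcal C$ (Lemma S.1).

Let $r_0$ be the smallest risk rate, $y_0$ the largest efficacy rate at risk $r_0$, and $y_1$ the largest efficacy rate overall. The frontier and its conjugate are
$$G(y)=\min\{z-r_0:(y,z)\in\mathcal C\},\qquad H(\ell)=\max_{y_0\le y\le y_1}\{\ell y-G(y)\},$$
for $y\in[y_0,y_1]$ and $\ell\ge0$. The function $G$ is convex, continuous and strictly increasing, with $G(y_0)=0$. Let $\pi_y$ be a rule attaining $G(y)$. Let $[y_0,y_a]$ be the longest initial interval on which $G$ is affine; possibly $y_a=y_0$.

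For a *price* $\ell$, Lemma S.1 supplies a deterministic rule $d_\ell$ maximizing $\ell y-z$. We say that $\ell$ has *no ties* if the maximizing stationary rule is unique up to $\nu$-null sets. In that case put $\sigma_\ell^2=\lim_n\operatorname{Var}(S_n)/n$ under $d_\ell$.

**Assumption 3** (Tight tolerance). The number $g=(\beta-r_0)/(1-\tau)$ satisfies $0<g<G(y_1)$.

The *operating point* is $y_*=G^{-1}(g)$.

### 2.3. The Efficacy Reserve

A patient who is treated intensively and then narrowly misses the target wastes risk of order $T$. Such misses must have probability about $1/T$, which requires a surplus of efficacy near the end of treatment. To quantify it, take the risk-sensitive rate of Howard and Matheson (1972),
$$e(\theta)=-\lim_{n\to\infty}\frac1{n\theta}\log\inf_{\text{regimes}}\mathbb E\exp(-\theta S_n),\qquad\theta>0,$$
and define
$$B(s)=\sup_{\theta>0}\{s\,e(\theta)-1/\theta\},\qquad m(y)=\sup_{s\ge0}\{sy-B(s)\}.$$

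To leading order, $B(s)\log T$ is the most efficacy that can be secured in $s\log T$ stages with failure probability $1/T$. Thus $m(y)\log T$ is the reserve needed to proceed safely at rate $y$.

Lemma S.2 gives $0\le e(\theta)\le1$ and $e(\theta)\ge y_1-C\theta$. Hence $B$ is nonnegative and 1-Lipschitz. For $y<y_1$ the supremum defining $m(y)$ is attained, and $m$ is nonnegative, convex, continuous and nondecreasing.

### 2.4. Algorithm

Suppose that $G$ is differentiable at $y_*$ with slope $\lambda$. Put $\Lambda=\log T$ and fix $\varepsilon\in(0,1/2)$. Choose a finite grid of $[y_0,y_*]$, including the endpoints, such that the linear interpolant of $m$ exceeds $m$ by at most $\varepsilon$. Set
$$u(s)=\max_{y\in\text{grid}}\{sy-m(y)\}-\varepsilon .$$

Then $u\le B-\varepsilon$, and $u$ has slope $y_*$ for large $s$. There is a finite set $\Theta$ such that
$$B_\Theta(s):=\max_{\theta\in\Theta}\{s\,e(\theta)-1/\theta\}\ge u(s)+\varepsilon/2\qquad(s\ge0).$$
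Indeed, one $\theta$ with $e(\theta)>y_*$ handles all large $s$, and compactness handles the rest. Choose $\delta>0$ so small that $y_*\pm\delta\in(y_0,y_1)$ and $y_*+\delta<\max_\Theta e(\theta)$.

Given a target $q$, the *deficit* is $q$ minus the efficacy accumulated so far.

> **Algorithm 1.**
>
> **Step 1 (lottery).** With probability $\tau-C_0/T$, for a large constant $C_0$, use $\pi_{y_0}$ throughout. Otherwise continue.
>
> **Step 2 (steering).** Put $n_0=T$ and $n_{j+1}=\lceil(1-\varepsilon)n_j\rceil$, ending at the first $n_J\le2\Lambda^{3/2}$. When $n_j$ stages remain and the deficit is $U_j$, let $w_j=\{U_j-\Lambda u(n_j/\Lambda)\}/n_j$. For $j<J$, treat the first of the next $n_j-n_{j+1}$ stages by $d_\lambda$. Treat the others by $\pi_{y_*+w_j}$, with $w_j$ clipped to $[-\delta,\delta]$.
>
> **Step 3 (closing).** When $n\le n_J$ stages remain, use $\pi_y$, where $y$ is the left slope of $u$ at $n/\Lambda$.
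>
> **Step 4 (rescue).** If the deficit exceeds $\Lambda B_\Theta(n/\Lambda)$ with $0\le n\le n_J$ stages left, take the maximizing $\theta\in\Theta$. Switch permanently to the regime minimizing $\mathbb E\exp(-\theta S_n)$ over those stages.

## 3. Theory

Assumptions 1–3 are in force throughout.

***Necessity of Triage.*** We first describe every nearly optimal regime.

**Theorem 1.** *We have $Q_T^*=Ty_*+O(\sqrt T)$. For a feasible regime, let $q=Q_\tau(S_T)$ and $E=\{S_T\ge q\}$.*

*(i) If $q\ge Q_T^*-o(T)$, then $\mathbb P(E)\to1-\tau$ and*
$$\begin{aligned}
S_T&=Ty_*+o_p(T),& R_T&=T(r_0+g)+o_p(T)&&\text{on }E,\\
S_T&\le Ty_0+o_p(T),& R_T&=Tr_0+o_p(T)&&\text{on }E^c.
\end{aligned}$$

*(ii) Suppose that $y_*>y_a$, or that $G$ has a kink at $y_*$. Put $\Delta=1+[Ty_*-q]_+$. Then*
$$\mathbb E[S_T-q]_+\le C\Delta,\qquad \mathbb E[(R_T-Tr_0)1_{E^c}]\le C\Delta .$$
*For each $t\le T$, some event $E_t$ determined by the first $t$ stages satisfies $\mathbb P(E\triangle E_t)\le C\Delta/t$. The constant $C$ does not depend on $T$, $t$ or the regime.*

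For comparison, the mean-optimal stationary rule with risk rate $\beta$ gives efficacy $T\bar y+O_p(\sqrt T)$, where $\bar y=G^{-1}(\beta-r_0)\in(y_0,y_*)$. Optimizing the $\tau$th quantile therefore lowers every fixed quantile below level $\tau$ by an amount proportional to $T$.

***The Logarithmic Expansion.*** The next theorem is our main result.

**Theorem 2.** *Suppose that $y_*>y_a$ and that*
$$G(y_*+w)=g+\lambda w+\tfrac12\gamma w^2+o(w^2)\quad\text{as }w\to0.$$
*If $\gamma>0$, suppose also that $\lambda$ has no ties. Then*
$$Q_T^*=Ty_*-c\log T+o(\log T),\qquad 
c=\frac1\lambda\left\{\frac{\gamma\sigma_\lambda^2}{2}+\int_0^\lambda m\{H'(\ell)\}\,d\ell\right\},$$
*where the first term in braces is zero if $\gamma=0$. For each $c'>c$, Algorithm 1 with small $\varepsilon,\delta$ and target $Ty_*-c'\log T$ is feasible and attains at least that quantile for all large $T$.*

The first term is the cost of correcting each patient's random fluctuations along a curved frontier. The second is the cost of the reserve. It involves the whole frontier below $y_*$ because the regime tapers treatment in the final stages, releasing the reserve as it goes.

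For regimes within $O(\log T)$ of the optimum, Theorem 1(ii) applies with $\Delta=O(\log T)$. Patients who reach the quantile exceed it by only $O(\log T)$ on average. Whether a patient will reach it can be predicted, to any fixed accuracy, after $O(\log T)$ stages.

***The Square-Root Expansions.*** Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$.

**Theorem 3.** *(i) Suppose that $y_*<y_a$ and that the price $0$ has no ties. With $\alpha=(y_a-y_*)/(y_a-y_0)$,*
$$Q_T^*=Ty_*+\frac{\sigma_0\,\phi\{\Phi^{-1}(\tau)\}}{1-\tau}\sqrt{\alpha T}+o(\sqrt T).$$

*(ii) Suppose that $G$ has one-sided slopes $\lambda_-<\lambda_+$ at $y_*$, and that some $\lambda\in(\lambda_-,\lambda_+)$ has no ties. Let $\zeta<0$ solve $\lambda_+\mathbb E[\zeta-\xi]_+=\lambda_-\mathbb E[\xi-\zeta]_+$. Then*
$$Q_T^*=Ty_*+\sigma_\lambda\zeta\sqrt T+o(\sqrt T).$$

In part (i), postponing intensive treatment costs nothing to first order. The regime observes everyone under minimum-risk care for about $\alpha T$ stages and then escalates treatment for the best responders. In Theorem 2 waiting is costly, and a baseline lottery is optimal to the stated order.

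A convex function has a second-order expansion almost everywhere. Apart from the conditions on ties, Theorems 2 and 3 therefore cover almost every $\beta$ allowed by Assumption 3. When the covariate space is finite, $G$ is piecewise linear and they cover every such $\beta$.

## 4. Examples

In both examples the most effective treatment has Bernoulli$(p)$ efficacy, so $e(\theta)=-\theta^{-1}\log(1-p+pe^{-\theta})$. Since $t\mapsto e(1/t)$ is concave, $m(y)=1/\theta(y)$, where $e\{\theta(y)\}=y$.

### 4.1. Three Treatments without Covariates

Let the response probabilities be $1/3,1/2,2/3$ and the mean risks be $0,1/6,1/2$. The frontier has slopes 1 and 2, and $g=\beta/(1-\tau)$. We find $\theta(1/3)=3\log(1+\sqrt3)$ and $\theta(1/2)=2\log2$. All three expansions occur.

| Tolerance | $y_*$ | Leading term of $Q_T^*-Ty_*$ |
|---|---|---|
| $0<g<1/6$ | $1/3+g$ | $\dfrac{\phi\{\Phi^{-1}(\tau)\}}{3(1-\tau)}\sqrt{2(1-6g)T}$ |
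| $g=1/6$ | $1/2$ | $\tfrac12\zeta\sqrt T\approx-0.138\sqrt T$ |
| $1/6<g<1/2$ | $5/12+g/2$ | $-\left\{\dfrac1{6\log(1+\sqrt3)}+\dfrac1{4\log2}\right\}\log T$ |

Take $\tau=\beta=1/4$. The mean-optimal rule gives every patient a long-run response rate of $0.542$. The quantile-optimal regime gives $0.583$ to three quarters of the patients and $0.333$ to the rest.

### 4.2. A Continuous Covariate

Let the $X_t$ be independent and uniform on $[0,1]$. Treatment 1 gives $Y_t=Z_t=0$. Treatment 2 gives Bernoulli$(p)$ efficacy, $0<p<1$, and $Z_t=X_t$. Then $G(y)=y^2/(2p^2)$ and $y_*=p\sqrt{2g}$. Both parts of the constant are positive:
$$c=\frac{1-y_*}{2}+\frac1{y_*}\int_0^{y_*}\frac{dy}{\theta(y)} .$$

## 5. Discussion

The results concern the estimand, so better estimation cannot remove the triage. Lei and Qu suggest imposing the risk bound within baseline subgroups. This does not remove it either. The lottery in Algorithm 1 ignores the covariates and our estimates are uniform in $X_1$, so that regime also satisfies $\mathbb E(R_T\mid X_1)\le\beta T$. Protecting the worst-off patients calls for a further requirement, such as a floor on outcomes below the quantile.

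The expansions are asymptotic in $T$ and make no numerical claim about two-stage fits or restricted score classes. We also treat a single risk constraint. With several constraints, the upper bounds on $Q_T^*$ apply to any weighted average of them that meets our assumptions, but we have not proved matching second-order lower bounds.

## 6. Significance Statement

Targeting a low quantile of benefit and limiting average harm are both meant to protect patients. Over a long course of care, their combination favors strategies that leave a fixed share of patients on minimum-risk treatment. We determine when these patients are selected and how much the others gain.

---

# Supplementary Material

Replace $Z_t$ by $Z_t-r_0$. Then $|Z_t|\le1$, and feasibility means $\mathbb ER_T\le(1-\tau)gT$. Note that $H(0)=0$ and $H'(0+)=y_0$.

Let $\mathcal F_t$ contain the baseline randomization, the first $t$ stages and $X_{t+1}$. Martingales start at zero. Constants $C$ depend only on the model, $\tau$ and $\beta$. Constants $C'$ and the terms $O(\cdot)$ and $o(\cdot)$ may also depend on fixed auxiliary parameters such as $\varepsilon$ and $\delta$.

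## S.1. Preliminary Lemmas

**Lemma S.1** (Bellman identity). *(i) The set $\mathcal C$ is compact and convex. Under a stationary rule with rates $(y,z)$, each of $S_n-ny$ and $R_n-nz$ is within $C$ of a martingale, for the observed history, with increments bounded by $C$.*

*(ii) There are bounded functions $h_\ell$ with $\|h_\ell-h_{\ell'}\|_\infty\le|\ell-\ell'|/\kappa$ and $\kappa\nu(h_\ell)=H(\ell)$ such that*
$$D_\ell(x,a)=H(\ell)+h_\ell(x)-\mathbb E_{x,a}[\ell Y-Z+h_\ell(X')]$$
*satisfies $\min_aD_\ell(x,a)=0$. Let $d_\ell(x)$ be the first minimizer, and write $D_{\ell,t}=D_\ell(X_t,A_t)$. Under every regime,*
$$R_n-\ell S_n+nH(\ell)=\sum_{t\le n}D_{\ell,t}-M_n^\ell+h_\ell(X_{n+1})-h_\ell(X_1),\tag{1}$$
*where $M^\ell$ is a martingale with bounded increments.*

*Proof.* We use the standard contraction argument. The measure $P_{x,a}-\kappa\nu$ is nonnegative with mass $1-\kappa$. Hence
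$$h\mapsto\max_a\{\mathbb E_{x,a}(\ell Y-Z)+(P_{x,a}-\kappa\nu)h\}$$
is a contraction. Its fixed point $h_\ell$ has the stated Lipschitz bound. For a fixed rule, the same argument solves each Poisson equation with a uniform bound, which gives the martingales in (i).

The stationary laws of $(X,A)$ have $\nu$-densities bounded by $1/\kappa$. They are characterized by linear, weak-star continuous invariance equations. Thus $\mathcal C$ is compact and convex.

Define $D_\ell$ at first with $\kappa\nu(h_\ell)$ in place of $H(\ell)$. Its stationary mean is $\kappa\nu(h_\ell)-(\ell y-z)$, which is nonnegative and vanishes under $d_\ell$. Hence $\kappa\nu(h_\ell)=H(\ell)$. Centering $\ell Y_t-Z_t+h_\ell(X_{t+1})$ conditionally on $\mathcal F_{t-1}$ and summing gives (1). ∎

Every stationary covariate law is equivalent to $\nu$. So if $\ell$ has no ties, the sets
$$\mathcal N_\delta=\Big\{x:\min_{a\ne d_\ell(x)}D_\ell(x,a)\le\delta\Big\}$$
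satisfy $\nu(\mathcal N_\delta)\to0$ as $\delta\downarrow0$.

**Lemma S.2** (Shortfall probabilities). *(i) The limit $e(\theta)$ exists, lies in $[0,1]$, and is at least $y_1-C\theta$. The infimum $F_n(x)=\inf\mathbb E_x\exp(-\theta S_n)$ is attained, and*
$$|\log F_n(x)+n\theta e(\theta)|\le\theta+2\log(1/\kappa).\tag{2}$$

*(ii) For $s\ge0$ and $\varepsilon>0$ there is $\eta>0$ such that, for large $T$, every regime and every initial state,*
$$\mathbb P\big[S_{\lfloor s\Lambda\rfloor}<\{B(s)+\varepsilon\}\Lambda\big]\ge T^{-1+\eta}.$$

*Proof of (i).* Backward induction gives $F_n(x)=\min_a\mathbb E_{x,a}[e^{-\theta Y}F_{n-1}(X')]$. Assumption 2 then implies $\sup F_n\le\kappa^{-2}e^\theta\inf F_n$. The sequence $\sup F_n$ is submultiplicative and $\inf F_n$ is supermultiplicative. By Fekete's lemma they have a common exponential rate, and $\inf F_n\le e^{-n\theta e(\theta)}\le\sup F_n$. This proves (2).

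The range of $e$ follows from $0\le Y_t\le1$. Hoeffding's lemma for the martingale associated with $\pi_{y_1}$ gives $e(\theta)\ge y_1-C\theta$.

*Proof of (ii).* The case $s=0$ is trivial. For $s>0$ we use a change of measure that adapts to the regime, in the spirit of the approachability argument of Blackwell (1956).

Put $s'=s+\varepsilon/2$ and $b=B(s')/s'\in[0,1]$. Then $\theta\{e(\theta)-b\}\le1/s'$ for all $\theta$. Divide the $n=\lfloor s\Lambda\rfloor$ stages into $J=\lfloor n/r\rfloor$ blocks of fixed length $r$ and a remainder. Let $V_j$ be the efficacy in block $j$, and set
$$x_j=V_j-rb-1,\qquad\theta_1=0,\qquad\theta_{j+1}=[\theta_j+x_j/(r+1)^2]_+ .$$

Define $\mathbb Q$ by tilting block $j$ with conditional density proportional to $\exp(-\theta_jV_j)$. By (2), the logarithm of this density is at most $-\theta_jx_j+r/s'+2\log(1/\kappa)$. Since $|x_j|\le r+1$,
$$-\theta_jx_j\le\tfrac12(r+1)^2(\theta_j^2-\theta_{j+1}^2)+\tfrac12 .$$
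Summing gives the pathwise bound
$$\log\frac{d\mathbb Q}{d\mathbb P}\le n\Big(\frac1{s'}+\frac Cr\Big)-\frac{(r+1)^2}{2}\theta_{J+1}^2 .$$

The left side has nonnegative $\mathbb Q$-mean, so $\mathbb E_{\mathbb Q}\theta_{J+1}^2=O(n)$. Also $\sum_jx_j\le(r+1)^2\theta_{J+1}$. Hence the event $\{S_n\le nb+n/r+C'\sqrt n\}$ has $\mathbb Q$-probability at least $1/2$. Its $\mathbb P$-probability is therefore at least $\frac12\exp\{-n(1/s'+C/r)\}$.

Finally, $nb\le\{B(s)+\varepsilon/2\}\Lambda$. It suffices to choose $r$ with $s/r<\varepsilon/2$ and $s(1/s'+C/r)<1$. ∎

For a price $\lambda>0$ and an event $E\in\mathcal F_n$, define
$$\Omega(E)=\mathbb E\sum_{t\le n}\big(D_{\lambda,t}1_E+D_{0,t}1_{E^c}\big).$$
Applying (1) with price $\lambda$ on $E$ and price $0$ on $E^c$ gives
$$\mathbb ER_n=\mathbb E[\{\lambda S_n-nH(\lambda)\}1_E]+\Omega(E)-\mathbb E[(M_n^\lambda-M_n^0)1_E]+O(1).\tag{3}$$
The martingale term is the gain from selecting patients after seeing their outcomes. The next lemma bounds it by the cost of waiting to see them.

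**Lemma S.3** (Selection). *Suppose that $H$ is not affine on $[0,\lambda]$. For every regime, every $n$, every $E\in\mathcal F_n$ and every martingale $M$ with bounded increments,*
$$\mathbb E[M_n1_E]\le\tfrac12\Omega(E)+C.$$
*Here $C$ also depends on $\lambda$ and on the bound for the increments.*

*Proof.* Let $\chi(x)=\min_a\{D_0(x,a)+D_\lambda(x,a)\}$. If $\nu(\chi)=0$, one stationary rule is optimal at both prices, and convexity makes $H$ affine between them. Hence $\nu(\chi)>0$.

We use the potential of exponential weighting. For $\eta\in(0,1]$, put
$$f(w)=\eta^{-1}\log(1+e^{\eta w}),\qquad W_t=M_t+\tfrac12\sum_{i\le t}(D_{0,i}-D_{\lambda,i}).$$
Since $f(w)\ge[w]_+$,
$$\mathbb E[M_n1_E]-\tfrac12\Omega(E)\le\mathbb E\Big[f(W_n)-\tfrac12\sum_{t\le n}D_{0,t}\Big].$$

Let $p_t=f'(W_t)$ and $\omega_t=p_t(1-p_t)$. The function $f'(1-f')$ changes by a bounded factor over one increment of $W$, uniformly in $\eta$. Taylor's formula gives
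$$\begin{aligned}
\mathbb E[f(W_t)-f(W_{t-1})-\tfrac12D_{0,t}]
&\le\mathbb E\big[C\eta\omega_{t-1}-\tfrac12\{p_{t-1}D_{\lambda,t}+(1-p_{t-1})D_{0,t}\}\big]\\
&\le\mathbb E\big[\omega_{t-1}\{C\eta-\tfrac12\chi(X_t)\}\big].
\end{aligned}$$

For $t\ge2$, Assumption 2 implies
$$\mathbb E[\omega_{t-1}\chi(X_t)]\ge C^{-1}\kappa\nu(\chi)\,\mathbb E\omega_{t-2}\ge C^{-2}\kappa\nu(\chi)\,\mathbb E\omega_{t-1}.$$
For a small fixed $\eta$, all terms with $t\ge2$ are therefore nonpositive. Summing leaves at most $f(0)+C$. ∎

Now suppose that $\ell$ has no ties, and let $y$ be the efficacy rate of $d_\ell$. Let $k$ be the bounded solution of
$$y+k(x)=\mathbb E_{x,d_\ell(x)}[Y+k(X')],\qquad\kappa\nu(k)=y.$$
Put $\rho(x,a)=\mathbb E_{x,a}[Y+k(X')]-y-k(x)$, which vanishes at $a=d_\ell(x)$. Under any regime,
$$Y_t-y=(N_t-N_{t-1})+\rho(X_t,A_t)+k(X_t)-k(X_{t+1})\tag{4}$$
defines a martingale $N$ with bounded increments. Let $\varsigma_t$ be the conditional variance of its $t$th increment.

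**Lemma S.4** (Variance). *(i) For $\varepsilon>0$, every regime and all nonnegative monotone deterministic weights $a_1,\dots,a_n$,*
$$\mathbb E\Big|\sum_ta_t(\varsigma_t-\sigma_\ell^2)\Big|\le\varepsilon\sum_ta_t+C'\max_ta_t\Big(1+\mathbb E\sum_tD_{\ell,t}\Big)+C'\Big(\sum_ta_t^2\Big)^{1/2}.$$
*In particular, $N_n/\sqrt n\Rightarrow\sigma_\ell\xi$ along any sequence of regimes and initial laws with $\mathbb E\sum_{t\le n}D_{\ell,t}=o(n)$.*

*(ii) If $d_\ell$ is also optimal at price $\ell'$, then $M^{\ell'}=M^\ell+(\ell'-\ell)N$ almost surely.*

*Proof.* By (4), the stationary mean of $\varsigma_t$ under $d_\ell$ is $\sigma_\ell^2$. Solve the corresponding Poisson equation. Under any regime, this writes $\varsigma_t-\sigma_\ell^2$ as the sum of a bounded telescoping term, a bounded martingale difference, and a term bounded by $C'1\{A_t\ne d_\ell(X_t)\}$. For $t\ge2$,
$$\mathbb P\{A_t\ne d_\ell(X_t)\}\le\nu(\mathcal N_\delta)/\kappa+\mathbb ED_{\ell,t}/\delta .$$
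Summation by parts and a small choice of $\delta$ prove the inequality. Taking $a_t=1/n$ shows that the averaged conditional variances converge in probability. The central limit theorem for martingale arrays with bounded increments then applies (Hall and Heyde, 1980, Corollary 3.1).

For (ii), $D_{\ell'}\{x,d_\ell(x)\}=0$ for $\nu$-almost every $x$. Thus $f=h_{\ell'}-h_\ell-(\ell'-\ell)k$ satisfies $f(x)=(P_{x,d_\ell(x)}-\kappa\nu)f$ almost everywhere. Contraction in $L^\infty(\nu)$ gives $f=0$, and the claim follows. ∎

## S.2. Proof of Theorem 1

Let $0<\lambda_-\le\lambda_+<\infty$ be the one-sided slopes of $G$ at $y_*$. Fix $\lambda\in[\lambda_-,\lambda_+]$, in the interior if there is a kink. Then $H(\lambda)=\lambda y_*-g$.

*Step 1: The budget inequality.* Apply (3) with $n=T$ and $E=\{S_T\ge q\}$. Feasibility gives
$$\begin{aligned}
&\Omega(E)+\lambda\mathbb E[S_T-q]_++Tg\{\mathbb P(E)-1+\tau\}\\
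&\qquad\le\lambda\mathbb P(E)(Ty_*-q)+\mathbb E[(M_T^\lambda-M_T^0)1_E]+C.
\end{aligned}\tag{5}$$
Each term on the left is nonnegative, and the martingale term is $O(\sqrt T)$. Hence $Q_T^*\le Ty_*+C\sqrt T$.

*Step 2: A final correction.* Let $n'=\lceil T^{3/4}\rceil$ and fix $y\in(y_0,y_1)$. Suppose that the deficit with $n'$ stages left is $n'y+V$, where $\mathbb P(|V|>r\sqrt T)\le C'e^{-r^2/C'}$ for all $r>0$. Finish with $\pi_{y'}$, where $y'=y+(V+T^{2/5})/n'$ is clipped to $[y_0,y_1]$.

On $\{|V|\le T^{2/3}\}$ we have $y'\to y$ uniformly, and Azuma's inequality bounds the probability of missing the target by $\exp(-T^{1/20}/C)$. The overall probability of a miss is thus $o(1/T)$. The conditional expected risk of these stages is
$$n'G(y)+\dot G_y(V),\tag{6}$$
up to an error of $L^1$ norm $o(\sqrt T)$. Here $\dot G_y$ is the directional derivative of $G$ at $y$.

*Step 3: The lower bound.* Take the target $Ty_*+z\sqrt T$. With probability $1-\tau+1/T$, use $\pi_{y_*}$ followed by the final correction. Otherwise use $\pi_{y_0}$. For large $T$ the target is met with probability at least $1-\tau$. With $V=z\sqrt T-\{S_{T-n'}-(T-n')y_*\}$ computed under $\pi_{y_*}$,
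$$\mathbb ER_T=(1-\tau)\{Tg+\mathbb E\dot G_{y_*}(V)\}+o(\sqrt T).\tag{7}$$
For $z<0$ we have $\mathbb E\dot G_{y_*}(V)\le(\lambda_-z+C)\sqrt T$. A sufficiently negative constant $z$ therefore gives a feasible regime.

*Step 4: Proof of (i).* The right side of (5) is $o(T)$. Therefore $\mathbb P(E)\to1-\tau$, $\Omega(E)=o(T)$, and $S_T=Ty_*+o_p(T)$ on $E$. Identity (1) gives both statements about $R_T$. On $E^c$ it also gives $S_T\le TH(\ell)/\ell+o_p(T)$ for every $\ell>0$. Let $\ell\downarrow0$.

*Step 5: Proof of (ii).* If $H$ were affine on $[0,\lambda]$, then $H(\lambda)=\lambda y_0$. The supporting line of slope $\lambda$ at $y_*$ would pass through $(y_0,0)$. This would force $y_*\le y_a$ and $\lambda=\lambda_-$, contrary to the hypothesis and our choice of $\lambda$.

Lemma S.3 therefore applies, and (5) gives $\Omega(E)+\mathbb E[S_T-q]_+\le C\Delta$. By (1) and the same lemma,
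$$\mathbb E[R_T1_{E^c}]\le\Omega(E)+\mathbb E[M_T^01_E]+C\le C\Delta .$$

Let $E_t=\{\sum_{i\le t}D_{\lambda,i}\le\sum_{i\le t}D_{0,i}\}$. On $E\triangle E_t$, the random variable whose mean is $\Omega(E)$ is at least $\frac12\sum_{i\le t}\chi(X_i)$. By Assumption 2 and Azuma's inequality, this exceeds $t/C$ except with probability $Ce^{-t/C}$. Markov's inequality gives $\mathbb P(E\triangle E_t)\le C\Delta/t$. ∎

## S.3. Proof of Theorem 2

Write $c_1=\gamma\sigma_\lambda^2/2$ and $c_2=\int_0^\lambda m\{H'(\ell)\}\,d\ell$. Steps 1–3 bound the quantile of every feasible regime, working backward from the last stage. Steps 4–6 analyze Algorithm 1.

Fix $\varepsilon>0$ and set
$$L=Tg+\varepsilon\Lambda,\qquad\underline n=\lceil\Lambda^{3/2}\rceil,\qquad\overline n=\lfloor T/\Lambda\rfloor .$$
For a real number $U$, let $\mathcal V_n(U)$ be the infimum of $\mathbb E[R_n+L1\{S_n<U\}]$ over regimes and initial states.

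*Step 1: The reserve is unavoidable.* We show that for small $\delta>0$ and large $T$,
$$\mathcal V_{\underline n}(U)\ge\ell U-\underline nH(\ell)+(c_2-C\varepsilon)\Lambda\qquad(U\le\overline n,\ |\ell-\lambda|\le\delta).\tag{8}$$

If $U>\underline n$, failure is certain, and (8) holds because its right side is $o(T)$. If $U\le\underline n$, the right side is at most $C\underline n$. It then suffices to consider regimes with failure probability at most $C\underline n/T$.

Let $U(n)$ denote the deficit with $n$ stages left. For fixed $s\ge0$, Lemma S.2(ii) gives
$$\mathbb P\big[U(\lfloor s\Lambda\rfloor)\ge\{B(s)+\varepsilon\}\Lambda\big]\le C\underline nT^{-\eta}.$$
Since $U(n)\le\underline n$, it follows that
$$\mathbb EU(\lfloor s\Lambda\rfloor)\le\{B(s)+\varepsilon\}\Lambda+o(1).\tag{9}$$

Take a partition $0=\ell_0<\dots<\ell_I=\lambda-\delta$, and let $\bar y_i$ be the chord slope of $H$ on $[\ell_{i-1},\ell_i]$. The function $m\circ H'$ is bounded and monotone on $(0,\lambda)$. For small $\delta$ and a fine partition,
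$$\sum_{i\le I}(\ell_i-\ell_{i-1})m(\bar y_i)\ge c_2-\varepsilon .$$

Let $s_i$ be the smallest maximizer of $s\bar y_i-B(s)$; these are nondecreasing in $i$. Put $t_0=0$, $t_i=\lfloor s_i\Lambda\rfloor$ for $1\le i\le I$, $t_{I+1}=t_I$, $t_{I+2}=\underline n$, and $\ell_{I+1}=\ell$. Apply (1) with price $\ell_i$ while the number of remaining stages falls from $t_{i+1}$ to $t_i$. Summation by parts gives
$$\mathbb ER_{\underline n}\ge\ell U-\underline nH(\ell)+\sum_{i=1}^{I+1}\Big[t_i\{H(\ell_i)-H(\ell_{i-1})\}-(\ell_i-\ell_{i-1})\mathbb EU(t_i)\Big]-O(1).$$

By (9), term $i\le I$ is at least $(\ell_i-\ell_{i-1})\{m(\bar y_i)-\varepsilon\}\Lambda-O(1)$. By convexity of $H$ and $m\ge0$, the last term is at least $-2\delta\varepsilon\Lambda-O(1)$. This proves (8).

*Step 2: The curvature cost is unavoidable.* We show that for large $T$,
$$\mathcal V_{\overline n}(U)\ge\lambda U-\overline nH(\lambda)+(c_1+c_2-C\varepsilon)\Lambda\qquad(U\le\overline n).\tag{10}$$

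Let $n=\overline n-\underline n$ and $\psi(v)=H(\lambda+v)-H(\lambda)-vy_*$. Let $(v_t)$ be any martingale with $v_0=0$ and $|v_t|\le\delta$. Use (1) for the first $n$ stages and (8), with the random price $\lambda+v_n$, for the rest. The penalized cost of a regime then exceeds $\lambda U-\overline nH(\lambda)+(c_2-C\varepsilon)\Lambda-C$ by at least
$$\Gamma=\mathbb E\Big[\sum_{t\le n}D_{\lambda,t}-v_n(S_n-ny_*)-\underline n\psi(v_n)\Big].$$

The choice $v\equiv0$ suffices if $\gamma=0$ or if $\mathbb E\sum_tD_{\lambda,t}\ge c_1\Lambda$. Assume that neither holds. Since $\gamma>0$, the rule $d_\lambda$ has efficacy rate $y_*$. The expansion and convexity of $G$ give $\psi(v)\le(1+\varepsilon)v^2/(2\gamma)$ for $|v|\le\delta$, once $\delta$ is small.

Use the notation of (4) at price $\lambda$, and write $\rho_t=\rho(X_t,A_t)$. Define
$$v_t-v_{t-1}=-\frac{\gamma I_t(N_t-N_{t-1})}{\overline n-t},\qquad I_t=1\Big\{\max_{i<t}|v_i|\le\delta/2\Big\},\qquad\Sigma=\sum_{t\le n}\frac{\mathbb E[I_t\varsigma_t]}{\overline n-t}.$$
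For large $T$ we have $|v_t|\le\delta$. Doob's inequality gives $\mathbb P(I_n=0)=O(1/\underline n)$. Lemma S.4(i) with $a_t=1/(\overline n-t)$ then gives $\Sigma=\{\sigma_\lambda^2+o(1)\}\Lambda$, uniformly over the regimes under consideration.

By (4) and orthogonality of martingale increments,
$$-\mathbb E[v_n(S_n-ny_*)]=\gamma\Sigma-\mathbb E\sum_tv_{t-1}\rho_t+O(1),\tag{11}$$
$$\mathbb E\Big[\sum_t\psi(v_{t-1})+\underline n\psi(v_n)\Big]\le\frac{1+\varepsilon}{2\gamma}\sum_t(\overline n-t)\,\mathbb E(v_t-v_{t-1})^2=\frac{(1+\varepsilon)\gamma\Sigma}{2}.\tag{12}$$

It remains to control the terms $v_{t-1}\rho_t$. For $|v|\le\delta$, the function $f_v=h_{\lambda+v}-h_\lambda-vk$ satisfies $\|f_v\|_\infty\le C\delta$, $\kappa\nu(f_v)=\psi(v)$, and
$$f_v(x)=\max_a\{v\rho(x,a)-D_\lambda(x,a)+(P_{x,a}-\kappa\nu)f_v\}.\tag{13}$$

Outside $\mathcal N=\mathcal N_{C\delta}$ the maximum is attained at $d_\lambda(x)$, where $\rho=D_\lambda=0$. For $|v|,|v'|\le\delta$, let $\omega=\sup_{x,a}(P_{x,a}-\kappa\nu)|f_v-f_{v'}|$. Then $|f_v-f_{v'}|\le C|v-v'|1_{\mathcal N}+\omega$. Integrating gives $\omega\le C|v-v'|\nu(\mathcal N)+(1-\kappa)\omega$, and hence
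$$|f_v-f_{v'}|\le C|v-v'|\{1_{\mathcal N}+\nu(\mathcal N)\}.$$

In particular, $\mathbb E|f_{v_t}-f_{v_{t-1}}|(X_{t+1})\le C\nu(\mathcal N)/(\overline n-t)$. Evaluate (13) at $v_{t-1}$ and $X_t$, bound the maximum below by its value at $A_t$, and telescope:
$$\mathbb E\sum_t(v_{t-1}\rho_t-D_{\lambda,t})\le\mathbb E\sum_t\psi(v_{t-1})+C\nu(\mathcal N)\Lambda+C .$$
Together with (11) and (12), this gives $\Gamma\ge(1-\varepsilon)\gamma\Sigma/2-C\nu(\mathcal N)\Lambda-O(1)$. Choosing $\delta$ so that $\nu(\mathcal N)\le\varepsilon$ proves (10).

*Step 3: Selection cannot offset these costs.* Put $W=(c_1+c_2-C\varepsilon)\Lambda$. For $U>\overline n$ failure is certain, and (1) at price $0$ gives $\mathcal V_{\overline n}(U)\ge L-C$. Thus for every $U$,
$$\mathcal V_{\overline n}(U)\ge\min\{L,\ \lambda U-\overline nH(\lambda)+W\}-C .$$

Consider a feasible regime with quantile $q$, and now let $n=T-\overline n$. Let $F$ be the event that the second entry is the minimum at $U=q-S_n$. Since $y_*>y_a$, Lemma S.3 applies, and (3) gives
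$$\mathbb ER_n\ge\mathbb E[\{\lambda S_n-nH(\lambda)\}1_F]-C.$$
Consequently,
$$\mathbb E[R_T+L1\{S_T<q\}]\ge\min\{L,\ Tg+\lambda(q-Ty_*)+W\}-C .$$

The left side is at most $(1-\tau)Tg+\tau L=Tg+\tau\varepsilon\Lambda$, which is below $L-C$ for large $T$. Hence $\lambda(q-Ty_*)+W\le\varepsilon\Lambda+C$. As $\varepsilon$ is arbitrary, $Q_T^*\le Ty_*-c\Lambda+o(\Lambda)$.

*Step 4: The cost of steering.* Run Algorithm 1 with $q=Ty_*-c'\Lambda$, and consider a patient who passes the lottery. The stationary mean of $D_\lambda$ under $\pi_y$ is
$$b(y)=G(y)-g-\lambda(y-y_*).$$
For small $\delta$ and $|y-y_*|\le\delta$, we have $b(y)\le(\gamma/2+\varepsilon)(y-y_*)^2$.

The first stage of a block has $D_\lambda=0$. At its $t$th stage, $t\ge2$, Assumption 2 bounds the covariate law by $1+C(1-\kappa)^t$ times the stationary law. A block of length $n$ at rate $y$ therefore contributes at most $(n+C)b(y)$ to $\mathbb E\sum D_{\lambda,t}$.

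Stop $(w_j)$ when it first leaves $[-\delta,\delta]$. Until then $w_{j+1}=w_j-\eta_j/n_{j+1}$, where $\eta_j$ is the block's efficacy minus $(n_j-n_{j+1})(y_*+w_j)$. We have
$$\sum_{i<j}\frac{n_i-n_{i+1}}{n_{i+1}^2}\le\frac1{(1-\varepsilon)n_j},\qquad|w_0|+\sum_{i<j}\frac1{n_{i+1}}=o(n_j^{-1/2}),\tag{14}$$
uniformly in $j\le J$. Lemma S.1(i) and the maximal Azuma inequality give, for large $T$,
$$\mathbb P\Big(\max_{i\le j}|w_i|>r+n_j^{-1/2}\Big)\le2\exp(-r^2n_j/C).\tag{15}$$
In particular, $n_j\mathbb Ew_j^2\le C$. The process stops with probability $o(T^{-2})$, so this event affects expected risk by $o(1)$.

If $\gamma>0$ we need a sharper variance bound. As $y\to y_*$ we have $b(y)\to0$, so the absence of ties forces $\pi_y\to d_\lambda$ in $\nu$-measure. Each stationary autocovariance of $(Y_t)$ then converges. These autocovariances decay geometrically, uniformly over rules, so the asymptotic variance converges to $\sigma_\lambda^2$.

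For small $\delta$ and large $T$, the conditional mean of $\eta_j$ is thus $O(1)$, and its conditional variance is at most $(\sigma_\lambda^2+\varepsilon)(n_j-n_{j+1})$. By (14), $n_j\mathbb Ew_j^2\le\sigma_\lambda^2+C\varepsilon$.

Since $\sum_j(n_j-n_{j+1}+C)/n_j\le\Lambda+o(1)$, the steering phase has $\mathbb E\sum D_{\lambda,t}\le(c_1+C\varepsilon)\Lambda$, whether or not $\gamma=0$. Also $n_J\mathbb E|w_J|=o(\Lambda)$. By (1), its expected risk is at most
$$\lambda\{q-\Lambda u(n_J/\Lambda)\}-(T-n_J)H(\lambda)+(c_1+C\varepsilon)\Lambda .\tag{16}$$

*Step 5: The cost of closing.* Put $s=n_J/\Lambda$. Without rescue, the closing phase has expected risk $\Lambda\int_0^sG\{u'(r)\}\,dr+O(1)$. For $y\in[y_0,y_*]$, conjugacy gives $G(y)=\int_0^\lambda[y-H'(\ell)]_+\,d\ell$. Because $u$ is convex,
$$\int_0^sG\{u'(r)\}\,dr=\int_0^\lambda\Big[u(s)-sH'(\ell)+\max_{0\le r\le s}\{rH'(\ell)-u(r)\}\Big]d\ell .$$

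The function $y\mapsto\sup_r\{ry-u(r)\}$ is convex and is at most $m+\varepsilon$ on the grid. It is therefore at most $m+2\varepsilon$ on $[y_0,y_*]$. The closing risk without rescue is thus at most
$$\lambda\Lambda u(n_J/\Lambda)-n_JH(\lambda)+(c_2+2\lambda\varepsilon)\Lambda+O(1).\tag{17}$$

A rescue requires the deficit to exceed $\Lambda u(n/\Lambda)$ by $\varepsilon\Lambda/2$. By (15) and Azuma's inequality over the last $n_J\le2\Lambda^{3/2}$ stages, this has probability at most $C'\exp(-\sqrt\Lambda/C')$. Rescue therefore changes the expected risk by $o(1)$.

*Step 6: Success probability and feasibility.* Suppose that $(w_j)$ has not stopped. For large $T$, the deficit at the start of closing is below the rescue line, because $y_*+\delta<\max_\Theta e(\theta)$. If no rescue occurs, the final deficit is at most $\Lambda B_\Theta(0)<0$, so the target is met.

Otherwise, suppose that rescue starts with $n$ stages left. The deficit never increases and $B_\Theta$ is 1-Lipschitz, so the deficit is then $U\le n\,e(\theta)-\Lambda/\theta+1$. By (2), the conditional probability of a miss is at most
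$$e^{\theta U}\sup_xF_n(x)\le\kappa^{-2}e^{2\theta}/T .$$
As $\Theta$ is finite, a large $C_0$ makes the overall success probability at least $1-\tau$.

Patients assigned to $\pi_{y_0}$ have expected risk $O(1)$. Adding (16) and (17) gives
$$\mathbb ER_T\le(1-\tau)\{Tg+(c_1+c_2-\lambda c'+C\varepsilon)\Lambda\}+O(1).$$
For $c'>c$ and small $\varepsilon$, the regime is feasible for all large $T$. ∎

## S.4. Proof of Theorem 3

By Theorem 1, the upper bounds need only be proved for feasible regimes with quantile $q=Ty_*+z\sqrt T$, where $z=z_T$ is bounded. Put $E=\{S_T\ge q\}$. By (5), $\Omega(E)=O(\sqrt T)$ and $\mathbb P(E)\to1-\tau$.

**Proof of (i).** Here $G(y)=\lambda(y-y_0)$ on $[y_0,y_a]$, $H(\lambda)=\lambda y_0$ and $H'(\lambda+)=y_a$. Let $N$ be the martingale in (4) at price $0$. Lemma S.4(ii) gives $M^\lambda-M^0=\lambda N$, so (5) yields
$$\mathbb P(E)\,z\sqrt T\le\mathbb E[N_T1_E]+C.\tag{18}$$

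*Step 1: Selection cannot be delayed beyond $\alpha T$.* Fix $\varepsilon\in(0,1-\alpha)$ and let $n=\lfloor(\alpha+\varepsilon)T\rfloor$. Let $\vartheta$ be the first $t$ with $\sum_{i\le t}D_{0,i}\ge T^{3/4}$, and put $F=\{\vartheta\le n\}$. Then $\mathbb P(F\setminus E)\le\Omega(E)/T^{3/4}\to0$.

On $F^c$, identity (1) at prices $0$ and $\lambda$ gives $S_n\le ny_0+o_p(T)$. On $E$ we have $\sum_tD_{\lambda,t}=o_p(T)$. Subtracting the versions of (1) at prices $\lambda$ and $\ell>\lambda$ over the remaining stages gives, on $E$,
$$(\ell-\lambda)(S_T-S_n)\le(T-n)\{H(\ell)-H(\lambda)\}+o_p(T).$$
Letting $\ell\downarrow\lambda$, we obtain on $E\setminus F$
$$S_T\le ny_0+(T-n)y_a+o_p(T)=T\{y_*-\varepsilon(y_a-y_0)\}+o_p(T).$$
Since $S_T\ge q$ on $E$, it follows that $\mathbb P(E\setminus F)\to0$.

*Step 2: The upper bound.* The Cauchy–Schwarz inequality and optional stopping give
$$\mathbb E[N_T1_E]=\mathbb E[N_{\vartheta\wedge n}1_F]+o(\sqrt T).$$
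Modify the regime to use $d_0$ after stage $\vartheta\wedge n$, and call its martingale $N'$. The expectation on the right equals $\mathbb E[N_n'1_F]$. Lemma S.4(i) gives $N_n'/\sqrt n\Rightarrow\sigma_0\xi$, with bounded second moments. With $a=\sigma_0\Phi^{-1}(\tau)\sqrt n$,
$$\mathbb E[N_n'1_F]\le a\,\mathbb P(F)+\mathbb E[N_n'-a]_+=\sigma_0\phi\{\Phi^{-1}(\tau)\}\sqrt n+o(\sqrt T).$$
Insert this in (18) and let $\varepsilon\downarrow0$.

*Step 3: The lower bound.* Fix $z$ and $\varepsilon\in(0,\alpha)$. Use $d_0$ for $n=\lfloor(\alpha-\varepsilon)T\rfloor$ stages. Select the fraction $1-\tau+1/T$ of patients with the largest $S_n$, breaking ties at random. The others stay on $d_0$.

The selected patients receive $\pi_y$ followed by the final correction of Section S.2, where $y\in(y_0,y_a)$ solves $(\alpha-\varepsilon)y_0+(1-\alpha+\varepsilon)y=y_*$. For large $T$, the target $q=Ty_*+z\sqrt T$ is met with probability at least $1-\tau$.

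By (6), a selected patient's conditional expected further risk is $\lambda(q-Ty_0)-\lambda(S_n-ny_0)$, up to an $L^1$ error $o(\sqrt T)$. The central limit theorem gives
$$\mathbb ER_T=(1-\tau)(Tg+\lambda z\sqrt T)-\lambda\sigma_0\phi\{\Phi^{-1}(\tau)\}\sqrt n+o(\sqrt T).$$
For every $z$ below the stated constant, the regime is feasible when $\varepsilon$ is small and $T$ is large.

**Proof of (ii).** Let $N$ be the martingale in (4) at price $\lambda$. Write $\dot G(w)=\max(\lambda_-w,\lambda_+w)$. The function $\Psi(z)=\mathbb E\dot G(z-\sigma_\lambda\xi)$ has slope at least $\lambda_-$ and vanishes at $\sigma_\lambda\zeta$.

*Step 1: The lower bound.* We may take $\pi_{y_*}=d_\lambda$. Equation (7) becomes
$$\mathbb ER_T=(1-\tau)\{Tg+\Psi(z)\sqrt T\}+o(\sqrt T).$$
Every $z<\sigma_\lambda\zeta$ is therefore attainable.

*Step 2: The upper bound.* Take $t=\lceil T^{3/4}\rceil$. Theorem 1(ii) gives $\mathbb P(E\triangle E_t)\to0$. Hence every martingale $M$ with bounded increments satisfies
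$$\mathbb E[M_T1_E]=\mathbb E[M_t1_{E_t}]+o(\sqrt T)=o(\sqrt T).$$

Apply (1) at both prices $\lambda_\pm$ and use Lemma S.4(ii). On $E$,
$$R_T\ge Tg+\dot G(z\sqrt T-N_T)-(M_T^\lambda-\lambda N_T)-C .$$
On $E^c$ we have $R_T\ge-M_T^0-C$. Feasibility and $\mathbb P(E)\ge1-\tau$ now imply
$$\mathbb E\big[1_{E_t}\dot G(z-N_T/\sqrt T)\big]\le o(1).$$

Finally, $\mathbb E[1_{E_t}\sum_iD_{\lambda,i}]\le\Omega(E)+CT\,\mathbb P(E_t\setminus E)=o(T)$. Apply Lemma S.4(i) to the stages after $t$, conditionally on $E_t$. Since $N_t=o_p(\sqrt T)$, this gives $N_T/\sqrt T\Rightarrow\sigma_\lambda\xi$ under the conditional law, with bounded second moments. Thus $\Psi(z)\le o(1)$, and $z\le\sigma_\lambda\zeta+o(1)$. ∎
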